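# The Price of Coverage in Wasserstein Distributionally Robust Regression: Sharp Limits for Knowledge Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Wasserstein distributionally robust optimization (DRO), external knowledge can be encoded in the transport cost, and the radius can be calibrated so that the uncertainty set yields a confidence region. We determine what this calibration costs in estimation accuracy. Consider Gaussian linear regression with $n\ge 2d$ and any squared extended-norm cost. The best worst-case risk of a calibrated radius is given by a Gaussian width equation, up to constants depending only on the confidence level. For quadratic costs, we find the full trade-off between the gain on an $m$-dimensional representation and the harm elsewhere. In particular, when $m\ll d$, the oracle rate $m/n$ forces a worst-case squared error of order $d/n+\sqrt{m/n}$. Selecting the alignment of a quadratic representation-aware cost from the target data does not remove the obstruction, which reappears in the diameter of the confidence region. Replacing the sum in that cost by a maximum does remove it. The resulting method has finite-sample coverage, a region of parametric size, and asymptotically at most twice the risk of oracle shrinkage. No extended-norm cost with a nonrandom calibrated radius improves the factor two.

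## 1 Introduction

Wasserstein DRO fits a model against the worst distribution in a transport ball around the data. The cost sets the shape of the ball, and the radius sets its size. Robust Wasserstein profile inference (RWPI; Blanchet, Kang and Murthy, 2019) chooses the radius so that, with probability $1-\alpha$, the true parameter is optimal for some distribution in the ball. One uncertainty set then supplies both an estimator and a confidence region.

Wang, Si and Liu (2025) use the cost for knowledge transfer. Their method, READ, charges more for moving the coordinates $\Theta^\top X$ of an external representation. They observe that the RWPI radius grows as the target coefficient approaches $\operatorname{col}(\Theta)$, and argue that the method therefore adapts to the quality of $\Theta$. Their limit theorem for the calibrated estimator, however, gives the variance of empirical risk minimization (ERM) together with an added bias. This leaves two questions. Can a calibrated uncertainty set gain from a good representation without being harmed by an imperfect one? If so, which cost should be used?

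We answer both for least squares. Coverage requires the ball to move the score along the representation. When that movement is expensive, the radius must be large, and the orthogonal directions are shrunk too much. The error can then be of order $n^{-1/4}$. Quadratic costs avoid this only by giving up the gain or by working in high dimension. A cost whose unit ball has suitable flat faces avoids it in low dimension as well.

### 1.1 Related Works

**Calibration of Wasserstein DRO.** Blanchet, Kang and Murthy (2019) derive limit laws for the profile function, and a high-dimensional upper bound for the square-root lasso. Blanchet, Murthy and Si (2022) obtain the limits of the estimator and its region. Wang, Si and Liu (2025) extend these limits to representation-aware costs. The limits are pointwise in the parameter and the cost. Our results are consistent with them, and describe the worst case over the parameter for costs that may depend on $n$.

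**Accuracy of Robust Estimators.** Lam (2021) shows that smooth modifications of ERM cannot improve on it asymptotically. Aolaritei, Shafiee and Dörfler (2022) analyze Wasserstein estimators in proportional dimension. Nietert and Kuhn (2026) study their regret under adversarial perturbations. Our constraint is different: the radius may be any function of the data, provided it gives coverage. The failure we find resembles that of Hodges' estimator (Leeb and Pötscher, 2008), but here coverage itself forces the excessive threshold.

**Transfer Learning.** Chakraborty and Maity (2026) study the statistical cost of adapting to unknown source quality. Xiong, Guo and Cai (2026) develop another source-guided robust method with confidence intervals. The loss studied here is specific to calibration, since ordinary shrinkage toward $\operatorname{col}(\Theta)$ does not suffer it.

**Backward Error and Block Thresholding.** For the Euclidean cost, the profile function is essentially the least squares backward error of Waldén, Karlson and Sun (1995). Proposition 2.1 uses their perturbation and extends the estimate of Karlson and Waldén (1997) to arbitrary extended norms. The estimator in Section 5 is a group square-root lasso (Bunea, Lederer and She, 2014), whose DRO form and RWPI tuning are due to Blanchet and Kang (2017). Its risk calculation follows the block thresholding literature (Cai, 1999; Donoho, Johnstone and Montanari, 2013). We show that this construction, applied to a representation, is optimal among calibrated costs.

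### 1.2 Our Contributions

**A Risk Formula for Every Cost.** Theorem 3.1 gives matching finite-sample bounds on the worst-case risk of calibrated DRO for every extended norm. Theorem 3.2 shows that calibration essentially doubles the risk of ERM even for the best cost.

**Limits of Quadratic Alignment.** Theorem 4.1 determines the trade-off between transfer and worst-case risk over all quadratic costs and all calibrated radii. Theorem 4.2 gives a pathwise obstruction that also applies to cross-validated alignment.

**Optimal Knowledge Transfer.** Theorem 5.1 gives an explicit cost and radius that achieve coverage, a small region and adaptive transfer together, without tuning.

Section 2 introduces the setting. Sections 3–5 state the results, and Section 6 discusses their scope. Proofs are in the Supplementary Material.

## 2 Calibrated Wasserstein Regression

We write $|\cdot|$ for the Euclidean norm. The level $\alpha\in(0,1)$ is fixed. Unless stated otherwise, the positive constants $c,C$, and those implicit in $\asymp$ and $\gtrsim$, depend only on $\alpha$. The representation $\Theta\in\mathbb R^{d\times m}$ has rank $m$, with $1\le m<d$. The projections onto $\operatorname{col}(\Theta)$ and its orthogonal complement are $P$ and $P_\perp$.

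### 2.1 Model and Estimator

We observe
$$\mathbf y=\mathbf X\beta_*+\sigma\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim N(0,I_n),$$
where $\mathbf X\in\mathbb R^{n\times d}$ is fixed, has rank $d$, and $n\ge2d$. We use coordinates in which $\mathbf X^\top\mathbf X=nI_d$, so squared Euclidean error is in-sample prediction error. The classes of extended norms and of quadratic costs are both preserved by this change of coordinates. Formulas for particular costs refer to these coordinates.

Let $\nu=n-d$. The ERM estimator and its mean squared residual are
$$\hat\beta_0=\beta_*+\sigma Z/\sqrt n,\qquad \hat\sigma^2=\sigma^2|Z'|^2/n,$$
where $Z\sim N(0,I_d)$ and $Z'\sim N(0,I_\nu)$ are independent. The root mean squared residual at $\beta$ is $s(\beta)=(\hat\sigma^2+|\beta-\hat\beta_0|^2)^{1/2}$.

An *extended norm* $g$ is a norm on a nonzero subspace, set to $+\infty$ elsewhere. Moving a covariate by $\Delta$ costs $g(\Delta)^2$, and responses cannot be moved. The cost may depend on $\Theta$, $\mathbf X$ and $n$. Except in Section 4.2, it does not depend on $\mathbf y$. Define
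$$B=\{a:g(a)\le1\},\qquad \varphi(\beta)=\max_{a\in B}a^\top\beta,\qquad F_\beta=\{a\in B:a^\top\beta=\varphi(\beta)\}.$$
The cost is *quadratic* if $\varphi(\beta)^2=\beta^\top\Psi\beta$ for some $\Psi\succeq0$. The READ costs are
$$c_{q,\Lambda}(\Delta)=\|\Delta\|_q^2+\sum_{j\le m}\lambda_j(\theta_j^\top\Delta)^2,\qquad \lambda_j\in[0,\infty],$$
where $\theta_j$ are the columns of $\Theta$ and $\Lambda=\operatorname{diag}(\lambda_j)$. For $q=2$ they are quadratic, with $\Psi=(I+\Theta\Lambda\Theta^\top)^{-1}$, understood as a limit for infinite entries.

The worst-case mean squared error of $\beta$ over the ball of radius $\delta$ around the empirical law is $\{s(\beta)+\sqrt\delta\,\varphi(\beta)\}^2$ (Wang, Si and Liu, 2025, Proposition 2.2 and its proof). The DRO estimator is therefore
$$\hat\beta=\arg\min_\beta\{s(\beta)+\sqrt\delta\,\varphi(\beta)\}.$$
We set $\infty\cdot0=0$, so that $\delta=\infty$ gives ERM over $\ker\varphi$. For finite $\delta$, the optimality condition is
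$$\hat\beta_0-\hat\beta=\tau a,\qquad \tau=\sqrt\delta\,s(\hat\beta),\qquad a\in F_{\hat\beta}.\tag{1}$$

The *profile function* $R_n(\beta)$ is the infimal cost of transporting the empirical law to a law under which $\mathbb E[X(Y-X^\top\beta)]=0$. The associated region is $\Omega_n(\delta)=\{\beta:R_n(\beta)\le\delta\}$.

**Definition 2.1.** A statistic $\hat\delta\in[0,\infty]$ is a *calibrated radius* if $\Pr\{\beta_*\in\Omega_n(\hat\delta)\}\ge1-\alpha$ for all $\beta_*$ and $\sigma$.

We measure risk in degrees of freedom:
$$\mathcal R(\beta)=\frac n{\sigma^2}\mathbb E_\beta|\hat\beta-\beta|^2,\qquad \mathcal R_{\max}=\sup_\beta\mathcal R(\beta),\qquad \mathcal R_\Theta=\sup_{\beta\in\operatorname{col}(\Theta),\ |\beta|\le\sigma}\mathcal R(\beta).$$
ERM has $\mathcal R\equiv d$, and its minimaxity gives $\mathcal R_{\max}\ge d$ for every estimator. Least squares restricted to $\operatorname{col}(\Theta)$ has $\mathcal R_\Theta=m$. Our lower bounds hold even if $\sigma$ is known, and our constructions do not use $\sigma$.

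### 2.2 Two-Sided Bounds for the Profile Function

The following deterministic bounds replace the usual limit theorem. They require no nondegeneracy of the cost.

**Proposition 2.1.** *Fix $\beta$, and put $\xi=\hat\beta_0-\beta$ and $s=s(\beta)>0$.*

*(a) If $R_n(\beta)\le\delta<\infty$, then for every $v$,*
$$\xi^\top v\le\sqrt\delta\,\Big[\varphi(\beta)|v|+\big(s+\min\{s,\sqrt\delta\,\varphi(\beta)\}\big)\varphi(v)\Big].$$

*(b) $\sqrt{R_n(\beta)}\le g(\xi)/s$.*

*(c) If $\varphi(\beta)>0$, then $\rho/2\le\sqrt{R_n(\beta)}\le3\rho$, where*
$$\rho=\sup_{v\ne0}\frac{\xi^\top v}{\varphi(\beta)|v|+s\varphi(v)}.$$

## 3 Worst-Case Risk of a Calibrated Radius

Rescaling the cost only rescales the radius. In Sections 3 and 4 we normalize it by $\max_{|v|=1}\varphi(v)=1$.

### 3.1 A Risk Formula for Every Cost

For $h\ge0$, define
$$G(h)=\sup\{Z^\top v:\varphi(v)\le1,\ h|v|\le1\},\qquad w(h)=\mathbb E\,G(h).$$
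Thus $G(0)=g(Z)$. On $(0,\infty)$, $G(h)$ is nonincreasing and $hG(h)$ is nondecreasing. Also $hw(h)\le\sqrt d$, and $w(h)\ge\mathbb E|Z|\ge\sqrt{d/2}$ for $h\le1$. Hence there is a unique $h_n\in(0,1)$ such that
$$w(h_n)=\sqrt n\,h_n.$$
We call $D_n=nh_n^2$ the *effective dimension* of the cost. It satisfies $d/2\le D_n\le\sqrt{nd}$.

**Theorem 3.1.** *For every extended norm, every calibrated radius has $\mathcal R_{\max}\ge cD_n$, and some calibrated radius has $\mathcal R_{\max}\le CD_n$.*

**Corollary 3.1.**

*(a) If $\dim\ker\varphi=k$, then $D_n\ge\sqrt{kn/2}$. This applies to $c_{q,\Lambda}$, for every $q$, when $k$ of the $\lambda_j$ are infinite.*

*(b) For a quadratic cost, $D_n\asymp D$, where $D>0$ solves*
$$D=\operatorname{tr}\big[\{\Psi+(D/n)I\}^{-1}\big].$$

*(c) For $c_{2,\lambda I}$ with orthonormal $\Theta$,*
$$D_n\asymp d+\min\{m\lambda,\sqrt{mn}\}.$$

Each unit of alignment therefore adds order $m$ degrees of freedom to the worst-case risk, until the total reaches $d+\sqrt{mn}$.

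*Remark 3.1.* The effect is visible in the RWPI formula. Take $q=2$, $\lambda=\infty$ and $\sigma=1$. Proposition 4.1 of Wang, Si and Liu (2025) gives $\delta\ge\chi^2_{m,1-\alpha}/(n|P_\perp\beta_*|^2)$. By (1), the orthogonal component is erased whenever $|P_\perp\hat\beta_0|\le\sqrt\delta\,\hat\sigma$. This includes signals of size $cn^{-1/4}$, which in fixed dimension are far above the noise level. The damage thus occurs when the representation is nearly correct.

The same mechanism operates in classification. Consider a well-specified logistic model with i.i.d. bounded covariates and $\mathbb E XX^\top\succ0$. With transport cost $g(\Delta)$, DRO minimizes $L_n(\beta)+\delta\varphi(\beta)$, where $L_n$ is the average logistic loss (Wang, Si and Liu, 2025, Proposition 2.3). Define $R_n$ and calibration using the logistic score.

**Proposition 3.1.** *In this model, fix $d$ and a cost with $\ker\varphi\neq\{0\}$. For every calibrated radius and all large $n$, there is a $\beta_*$ such that, with probability at least $(1-\alpha)/2$, no minimizer lies within $cn^{-1/4}$ of $\beta_*$. Here $c$ also depends on the covariate law.*

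### 3.2 A Factor of Two

Even costs with $D_n\asymp d$ pay for coverage.

**Theorem 3.2.** *Let $d\to\infty$ and $d/n\to0$. For any sequence of extended norms and calibrated radii,*
$$\mathcal R_{\max}\ge(2-\alpha-o(1))\,d.$$
*If the radii are nonrandom, then $\mathcal R_{\max}\ge(2-o(1))\,d$.*

## 4 Limits of Representation Alignment

Corollary 3.1 suggests keeping the alignment moderate. We now show how much transfer is lost by doing so.

### 4.1 The Trade-Off for Quadratic Costs

**Theorem 4.1.** *Let $m\le r\le d/32$, and define*
$$D(r)=d+\min\Big\{\sqrt{mn},\ \frac{m\sqrt{nd}}r\Big\}.$$

*(a) For every quadratic cost and calibrated radius, $\mathcal R_\Theta\le r$ implies $\mathcal R_{\max}\ge cD(r)$.*

*(b) For orthonormal $\Theta$ and $1+\lambda=\sqrt{nd}/r$, the cost $c_{2,\lambda I}$ admits a calibrated radius with $\mathcal R_\Theta\le Cr$ and $\mathcal R_{\max}\le CD(r)$.*

Suppose $m\ll d$, and require $\mathcal R_{\max}=O(d)$. The theorem gives two thresholds. A quadratic cost can attain the oracle rate $\mathcal R_\Theta=O(m)$ if and only if $d\gtrsim(mn)^{1/2}$. It can reduce $\mathcal R_\Theta$ to a small fixed fraction of $d$ if and only if $d\gtrsim(m^2n)^{1/3}$. The point-estimation simulations of Wang, Si and Liu (2025) all have $\sqrt{mn}<1.3\,d$, so they do not probe the range where the obstruction is large.

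### 4.2 Data-Driven Alignment

In practice READ selects $\Lambda$ by cross-validation, so its cost depends on $\mathbf y$. The next result holds for each data set separately and therefore covers every selection rule.

**Theorem 4.2.** *Suppose $\hat\sigma>0$ and $P_\perp\hat\beta_0\ne0$. Use the cost $c_{2,\Lambda}$ with any $\Lambda$ and any $\delta$. If $\beta_*\in\Omega_n(\delta)$ and $|P_\perp\hat\beta|\le\frac12|P_\perp\hat\beta_0|$, then*
$$\{\operatorname{diam}\Omega_n(\delta)\}^2\ge\min\Big\{\hat\sigma^2,\ \frac{\hat\sigma\,|\beta_*^\top(\hat\beta_0-\beta_*)|}{|\beta_*|+4\hat\sigma}\Big\}.$$
*The same holds if responses can also be moved, at an additional cost $(\Delta y)^2/\vartheta^2$ with any $\vartheta>0$.*

The inner product has law $N(0,\sigma^2|\beta_*|^2/n)$. Suppose $|\beta_*|\gtrsim\sigma$. Whenever the region covers the truth and the estimator moves halfway toward the representation, the diameter is then at least of order $\sigma n^{-1/4}$ in probability. The classical confidence ellipsoid has diameter of order $\sigma\sqrt{d/n}$.

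### 4.3 The Role of Flat Faces

**Proposition 4.1.** *Fix $d$ and a finite norm $g$, and let $n\to\infty$. For any radius rule and any $\beta\ne0$,*
$$\liminf_n\mathcal R(\beta)\ge d-1-\dim F_\beta.$$

For $1<q<\infty$ and finite $\Lambda$, the cost $c_{q,\Lambda}$ is strictly convex, so each such $F_\beta$ is a point. A fixed READ cost with $1<q<\infty$ therefore has two possible behaviors under calibration. If $\Lambda$ is finite, it saves at most one degree of freedom at any nonzero parameter. Otherwise, $\mathcal R_{\max}\ge c\sqrt n$ by Corollary 3.1. A fixed cost that transfers safely must be finite and have large faces in the directions of $\operatorname{col}(\Theta)$.

## 5 A Cost with Optimal Transfer

Decompose $\mathbb R^d$ into orthogonal subspaces with projections $P_1,\dots,P_J$ and dimensions $k_1,\dots,k_J\ge1$. The main case is $(P_1,P_2)=(P,P_\perp)$. Splitting $\operatorname{col}(\Theta)$ further allows different parts of the representation to be useful to different degrees. Put
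$$\ell=1+\sqrt{3\log(J/\alpha)},\qquad b_j=\sqrt{k_j}+\ell,\qquad \zeta=\frac1\nu\sum_jb_j^2,$$
and use
$$g(\Delta)=\max_j\frac{|P_j\Delta|}{b_j},\qquad \delta=\frac1\nu.\tag{2}$$
The dual norm is $\varphi(\beta)=\sum_jb_j|P_j\beta|$, so the estimator solves a second-order cone program.

For $J=2$, the cost is proportional to $\max\{|P_\perp\Delta|^2,(1+\lambda)|P\Delta|^2\}$ with $1+\lambda=b_2^2/b_1^2$. The READ cost $c_{2,\lambda I}$ with orthonormal $\Theta$ is the sum of the same two terms.

Our benchmark is
$$\mathcal O(\beta)=\sum_j\frac{k_j\mu_j^2}{k_j+\mu_j^2},\qquad \mu_j=\frac{\sqrt n\,|P_j\beta|}\sigma.$$
This is the smallest risk of $\sum_j\gamma_jP_j\hat\beta_0$ when the constants $\gamma_j$ are chosen with knowledge of $\beta$ and $\sigma$, without any coverage requirement.

**Theorem 5.1.** *Use (2), and suppose $\zeta\le1/2$.*

*(a) The radius is calibrated. More precisely, the set*
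$$\mathcal C=\{\beta:|P_j(\beta-\hat\beta_0)|\le b_j\hat\sigma/\sqrt\nu\text{ for all }j\}$$
*is contained in $\Omega_n(\delta)$, has diameter $2\hat\sigma\sqrt\zeta$, and covers $\beta_*$ with probability at least $1-\alpha$.*

*(b) If $\zeta\le1/36$, then $\Omega_n(\delta)$ lies within distance $2\sqrt\zeta\,(|\hat\beta_0|+2\hat\sigma)$ of $\hat\beta_0$.*

*(c) For every $\beta$,*
$$\sqrt{\mathcal R(\beta)}\le(\sqrt2+\sqrt\zeta)\sqrt{\mathcal O(\beta)}+7\ell\sqrt J.$$

In the two-block case with $n\ge Cd$, we obtain $\mathcal R_\Theta\le Cm$ and $\mathcal R_{\max}\le Cd$, with no lower bound on $d$. If $m\to\infty$ and $d/n\to0$, then uniformly in $\beta$,
$$\mathcal R(\beta)\le(2+o(1))\Big\{m+\frac{(d-m)\mu_2^2}{d-m+\mu_2^2}\Big\}.$$
The expression in braces is at most $d$. By Theorem 3.2, no extended norm with a nonrandom calibrated radius can lower the constant $2$. A data-dependent radius cannot lower it below $2-\alpha$.

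## 6 Discussion

Calibration ties the radius to the shape of the cost, and the effective dimension $D_n$ measures the consequence. This also affects the choice of alignment for future populations. Theorem 5.1 of Wang, Si and Liu (2025) shows that coverage under purely orthogonal shifts increases with $\lambda$. Corollary 3.1 gives the accompanying price in worst-case estimation error.

Our sharp results concern Gaussian least squares with $n\ge2d$. For logistic regression we prove only a lower bound. Among costs that depend on the responses, we treat only the family in Theorem 4.2. A corresponding risk formula over structured parameter classes with $d>n$ remains open.

---

# Supplementary Material

## A Proofs of Statements

We write $U=\sqrt n(\hat\beta-\beta_*)/\sigma$. For finite $\delta$, (1) becomes
$$U=Z-Ta,\qquad T=\sqrt n\,\tau/\sigma.\tag{3}$$
For a normalized cost, $B$ lies in the Euclidean unit ball, and $u$ denotes a unit vector with $\varphi(u)=1$. Two auxiliary lemmas are proved in Section B.

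### A.1 Proof of Proposition 2.1

In this proof, $\mathbb E$ and $\|\cdot\|$ are the expectation and $L^2$ norm under the empirical law, or under a coupling that extends it. Put $e_0=Y-X^\top\beta$. Then $\mathbb E[Xe_0]=\xi$, $\|e_0\|=s$ and $\|X^\top v\|=|v|$. The number $\sqrt{R_n(\beta)}$ is the infimum of $\|g(\Delta)\|$ over random vectors $\Delta$ satisfying
$$\mathbb E[(X+\Delta)(e_0-\Delta^\top\beta)]=0.\tag{4}$$
Fix $a\in F_\beta$. If $\varphi(\beta)>0$, the choice $\Delta=e_0a/\varphi(\beta)$ makes the residual vanish. Hence
$$\sqrt{R_n(\beta)}\,\varphi(\beta)\le s.\tag{5}$$

*Lower bounds.* Let $\Delta$ satisfy (4), with $\gamma=\|g(\Delta)\|<\infty$. Since $|\Delta^\top v|\le g(\Delta)\varphi(v)$, Cauchy–Schwarz gives
$$\xi^\top v=\mathbb E[(X^\top v)(\Delta^\top\beta)]-\mathbb E[(\Delta^\top v)(e_0-\Delta^\top\beta)]\le\gamma\varphi(\beta)|v|+\gamma\varphi(v)\{s+\gamma\varphi(\beta)\}.$$
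Let $\gamma\downarrow\sqrt{R_n(\beta)}$ and use (5). This proves (a) for $\delta=R_n(\beta)$, and hence for larger $\delta$. It also gives $\rho\le2\sqrt{R_n(\beta)}$.

*Upper bounds.* Let $f$ be a scalar random variable such that $e=e_0-\varphi(\beta)f$ is nonzero in $L^2$. Set
$$\Delta=fa-\frac{e}{\|e\|^2}\mathbb E[(X+fa)e]=\Big(f-\frac{\mathbb E[fe]}{\|e\|^2}e\Big)a-\frac e{\|e\|^2}\mathbb E[Xe].$$
Then $\mathbb E[(X+\Delta)e]=0$, and $e_0-\Delta^\top\beta$ is a constant multiple of $e$. So (4) holds, and
$$\sqrt{R_n(\beta)}\le\|f\|+g(\mathbb E[Xe])/\|e\|.\tag{6}$$
Taking $f=0$ proves (b).

For (c), the denominator defining $\rho$ is the support function of $\varphi(\beta)\{z:|z|\le1\}+sB$. Therefore $\xi=\rho\varphi(\beta)z+\rho sb$ for some $|z|\le1$ and $b\in B$. Take $f=\rho X^\top z$, so that $\|f\|\le\rho$ and $\mathbb E[Xe]=\rho sb$. If $\rho\varphi(\beta)\le s/2$, then $\|e\|\ge s/2$, and (6) gives the bound $3\rho$. Otherwise, (5) gives the bound $2\rho$. ∎

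### A.2 Proof of Theorem 3.1

Put $s_*=s(\beta_*)$ and $h=\varphi(\beta_*)/s_*$. Comparing $h|v|+\varphi(v)$ with the maximum of its two terms in Proposition 2.1(c) gives, for $h>0$,
$$\frac{\sigma G(h)}{4\sqrt n\,s_*}\le\sqrt{R_n(\beta_*)}\le\frac{3\sigma G(h)}{\sqrt n\,s_*}.\tag{7}$$
By Proposition 2.1(b), the upper bound also holds for $h=0$. For $\kappa\ge1$, we will use $G(\kappa h)\le G(h)\le\kappa G(\kappa h)$ and the same inequalities for $w$. Let
$$\mathcal E_\kappa=\{\sigma/\kappa\le\hat\sigma\le s_*\le\kappa\sigma,\ |Z|\le\kappa\sqrt d\}.$$
Since $\nu\ge n/2$, we have $\Pr(\mathcal E_\kappa)\to1$ as $\kappa\to\infty$, uniformly in $n$ and $d$.

*Step 1: lower bound.* Take $\beta_*=\theta+\sigma h_nu$, with any $\theta\in\ker\varphi$. By calibration and Lemma B.2, there is $\kappa=\kappa(\alpha)$ such that the event
$$\mathcal E_\kappa\cap\{G(h_n)\ge w(h_n)/\kappa\}\cap\{R_n(\beta_*)\le\hat\delta\}$$
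has probability at least $(1-\alpha)/2$. On this event $h\le\kappa h_n$, so $G(h)\ge\sqrt n\,h_n/\kappa^2$. By (7), $\sqrt{\hat\delta}\ge h_n/(4\kappa^3)$.

If $|\hat\beta-\beta_*|\le\sigma h_n/2$, Lemma B.1 gives $\varphi(\hat\beta)>0$. Hence $\hat\delta<\infty$, and the vector in (1) satisfies $|a|\ge1/2$. It follows that $|\hat\beta_0-\hat\beta|\ge\sigma h_n/(8\kappa^4)$. In either case,
$$|\hat\beta-\beta_*|\ge\frac{\sigma h_n}{8\kappa^4}-\kappa\sigma\sqrt{d/n}.$$
This proves $\mathcal R(\beta_*)\ge cD_n$ when $h_n\ge16\kappa^5\sqrt{d/n}$. Otherwise $D_n\le Cd$, and the bound $\mathcal R_{\max}\ge d$ suffices.

*Step 2: a calibrated radius.* Let $h_0=\varphi(\beta_*)/\sigma$. By Markov's inequality, we can choose $\kappa=\kappa(\alpha)$ so that $\mathcal E_\kappa\cap\{G(h_0)\le\kappa w(h_0)\}$ has probability at least $1-\alpha$ for every $\beta_*$. Put $K=3\kappa^4$. Let $\beta'$ minimize $\varphi$ over the ball $|\beta-\hat\beta_0|\le K\hat\sigma\sqrt{d/n}$, and define
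$$\hat h=\varphi(\beta')/\hat\sigma,\qquad \hat\delta_1=K^2w(\hat h)^2/n.\tag{8}$$
On the chosen event, the ball contains $\beta_*$, so $\hat h\le\kappa h_0$. Also $h\ge h_0/\kappa$. Consequently
$$G(h)\le\kappa G(h_0)\le\kappa^2w(h_0)\le\kappa^3w(\hat h).$$
Now (7) gives $R_n(\beta_*)\le\hat\delta_1$.

*Step 3: its risk.* Comparing the objective at $\hat\beta$ and $\beta'$ yields
$$s(\hat\beta)\le\hat\sigma\big\{1+K^2d/n+K\hat h\,w(\hat h)/\sqrt n\big\}.$$
If $\hat h\le h_n$, then $\hat hw(\hat h)\le\sqrt n\,h_n^2$. Since $d/n\le2h_n^2$, we get $s(\hat\beta)\le\hat\sigma(1+Ch_n^2)$, which bounds $|\hat\beta-\hat\beta_0|^2=s(\hat\beta)^2-\hat\sigma^2$.

If $\hat h>h_n$, then $\sqrt{\hat\delta_1}\le Kh_n$. Also $s(\hat\beta)\le C\hat\sigma$, because $\hat hw(\hat h)\le\sqrt d$. We can then apply (1) with $|a|\le1$. In both cases,
$$|\hat\beta-\hat\beta_0|^2\le C\hat\sigma^2h_n^2.\tag{9}$$
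Taking expectations gives $\mathcal R_{\max}\le2d+CD_n$, which is at most a constant times $D_n$. ∎

### A.3 Proof of Corollary 3.1

For (a), restrict $v$ to $\ker\varphi$. This gives $hw(h)\ge\sqrt{k/2}$, and $D_n=\sqrt n\,h_nw(h_n)$.

For (b), the set defining $G(h)$ lies between the ellipsoid $\{v:v^\top(\Psi+h^2I)v\le1\}$ and its dilation by $\sqrt2$. For $A\succeq0$, Jensen's inequality in an eigenbasis gives
$$\sqrt{(2/\pi)\operatorname{tr}A}\le\mathbb E\sqrt{Z^\top AZ}\le\sqrt{\operatorname{tr}A}.$$
Hence $D_n=w(h_n)^2\asymp\operatorname{tr}[\{\Psi+(D_n/n)I\}^{-1}]$. The trace decreases in $D_n$, so considering $D_n\ge D$ and $D_n\le D$ separately gives $D_n\asymp D$.

Order the eigenvalues of $\Psi$ as $\psi_1\le\dots\le\psi_d=1$. The equation for $D$ gives $D\le nd/D$, so $D\le n$ and hence $D\ge d/2$. It also gives $D\ge m/(\psi_m+D/n)$. Thus
$$D\ge c\big(d+\min\{m/\psi_m,\sqrt{mn}\}\big).\tag{10}$$
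In (c), $\psi_m=(1+\lambda)^{-1}$, so (10) is the required lower bound. The upper bound follows from $D\le d+m\lambda$ and $D\le d+mn/D$. ∎

### A.4 Proof of Proposition 3.1

Suppose $|X|\le M$. Put $H=n^{-1/4}$ and $\beta_*=Hu$, and take a unit vector $v\in\ker\varphi$. Any perturbation of finite cost has $\Delta^\top v=0$ almost surely. The logistic function is $1/4$-Lipschitz. If the perturbation makes the mean score vanish, then
$$|v^\top\nabla L_n(\beta_*)|\le\tfrac M4\,\mathbb E|\Delta^\top\beta_*|\le\tfrac M4H\,\mathbb Eg(\Delta).$$
The summands of $v^\top\nabla L_n(\beta_*)$ are bounded and centered, with variance bounded away from zero. By the Berry–Esseen and Chebyshev inequalities, for large $n$,
$$cn^{-1/2}\le|v^\top\nabla L_n(\beta_*)|\le|\nabla L_n(\beta_*)|\le Cn^{-1/2}$$
with probability at least $1-(1-\alpha)/2$. On the intersection with the coverage event, $\hat\delta\ge cH$.

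Suppose a minimizer $\hat\beta$ lies within $H/2$ of $\beta_*$. Lemma B.1 and the optimality condition give $\hat\delta<\infty$ and $|\nabla L_n(\hat\beta)|\ge\hat\delta/2$. Since $\nabla L_n$ is $(M^2/4)$-Lipschitz, $|\hat\beta-\beta_*|\ge cH-Cn^{-1/2}$. ∎

### A.5 Proof of Theorem 3.2

Put $H=(d/n)^{1/4}$ and $\beta_*=\sigma Hu$. There is an event $\mathcal G$ of probability $1-o(1)$ on which, uniformly,
$$|Z|^2=d+o(d),\qquad u^\top Z=o(\sqrt d),\qquad \hat\sigma=(1+o(1))\sigma.$$
On this event $s(\beta_*)=(1+o(1))\sigma$ as well.

Suppose $\mathcal G$ holds and $|U|\le2\sqrt d$. Lemma B.1 with $\eta=2H$ gives $\hat\delta<\infty$ and $|a-u|\le4H$. By (3), $T=O(\sqrt d)$. Hence $U=Z-Tu+o(\sqrt d)$ and $|U|^2=d+T^2+o(d)$. Moreover, $T^2\ge(1-o(1))n\hat\delta$. Therefore, everywhere on $\mathcal G$,
$$|U|^2\ge d+\min\{n\hat\delta,d\}-o(d).\tag{11}$$

If $R_n(\beta_*)\le\hat\delta\le1$, Proposition 2.1(a) with $v=Z/|Z|$ gives
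$$\sigma|Z|/\sqrt n\le\sqrt{\hat\delta}\,\{s(\beta_*)+2\sigma H\}.$$
Thus $n\hat\delta\ge d-o(d)$ on $\mathcal G\cap\{R_n(\beta_*)\le\hat\delta\}$, the case $\hat\delta>1$ being immediate. This event has probability at least $1-\alpha-o(1)$, and (11) proves the first claim. If the radius is nonrandom, its lower bound holds surely, which proves the second. ∎

### A.6 Proof of Theorem 4.1

*Proof of Part (a).* By Theorem 3.1 and (10), it suffices to prove
$$\psi_m\le76\,r/\sqrt{nd}.\tag{12}$$
Assume $\psi_m>0$, and work in an eigenbasis of $\Psi$. Choose a unit vector $b\in\operatorname{col}(\Theta)$ whose first $m-1$ coordinates vanish, and take $\beta_*=\sigma b$. Consider the three events
$$|U|\le2\sqrt r,\qquad \operatorname{dist}(Z,\operatorname{span}\{\Psi b\})^2\ge d/2,\qquad \max_k\Big|\sum_{i\le k}b_iZ_i\Big|\le3.$$
Their failure probabilities are at most $1/4$, $1/2$ and $1/9$. These follow from Markov's inequality, Chebyshev's inequality with $d\ge32$, and Kolmogorov's maximal inequality. Fix an outcome in all three events.

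We have $|\hat\beta-\beta_*|<\sigma$ and $\beta_*\perp\ker\Psi$. Hence $\varphi(\hat\beta)>0$ and $\hat\delta<\infty$. In (1), $a=\Psi\hat\beta/\varphi(\hat\beta)$. With $t=\tau/\varphi(\hat\beta)$, this gives
$$(I+t\Psi)U=Z-t\sqrt n\,\Psi b.$$
Taking norms yields $2\sqrt r(1+t)\ge\sqrt{d/2}$. Since $d\ge32r$,
$$t\ge\sqrt{d/(32r)}.\tag{13}$$

The weights $(1+t\psi_i)^{-1}$ lie in $[0,1]$ and are nonincreasing in $i$. Summation by parts gives
$$b^\top U=\sum_i\frac{b_iZ_i}{1+t\psi_i}-\sqrt n\sum_i\frac{t\psi_i\,b_i^2}{1+t\psi_i}\le3-\sqrt n\,\frac{t\psi_m}{1+t\psi_m}.$$
Since $r\ge1$ and $n\ge64r$, it follows that $t\psi_m/(1+t\psi_m)\le5\sqrt{r/n}\le5/8$. Therefore $t\psi_m\le\frac{40}3\sqrt{r/n}$. Together with (13), this proves (12).

*Proof of Part (b).* Put $\epsilon=r/\sqrt{nd}$, so that $\Psi=\epsilon P+P_\perp$. By Corollary 3.1(c), $D_n\le CD(r)$. With $\hat\delta_1$ from (8), define
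$$\mathcal A=\{|P_\perp\hat\beta_0|\le4\hat\sigma\sqrt{d/n}\},\qquad \hat\delta=\max\{\hat\delta_1,\ 64\sqrt{d/n}\;\mathbf 1_{\mathcal A}\}.$$
This radius is calibrated. Since $w(0)^2\le m/\epsilon+d$ and $m+\epsilon d\le2r$, we have $\epsilon\hat\delta\le C_1r/n$ for a constant $C_1$. If $C_1r/n>1/2$, then $D(r)\le2n\le Cr$, and $\hat\delta_1$ alone satisfies both claims. We may thus assume $\epsilon\hat\delta\le1/2$.

By (1), either $\hat\beta=0$ or $\hat\beta=(I+t\Psi)^{-1}\hat\beta_0$ with $t\ge0$. So each of the two components of $\hat\beta_0$ is multiplied by a number in $[0,1]$. Every $a\in B$ has $|Pa|^2\le\epsilon$, which gives $|P(\hat\beta-\hat\beta_0)|^2\le\epsilon\hat\delta\,s(\hat\beta)^2$. It follows that $s(\hat\beta)^2\le2(\hat\sigma^2+|P_\perp\hat\beta_0|^2)$, and
$$|P(\hat\beta-\hat\beta_0)|^2\le\frac{2C_1r}n\big(\hat\sigma^2+|P_\perp\hat\beta_0|^2\big).\tag{14}$$
On $\mathcal A$, we obtain $|\hat\beta-\hat\beta_0|^2\le C\hat\sigma^2d/n$. Off $\mathcal A$, (9) applies. Hence $\mathcal R_{\max}\le CD(r)$.

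Now let $\beta_*\in\operatorname{col}(\Theta)$ and $|\beta_*|\le\sigma$. By (14), $\mathbb E|PU|^2\le2m+Cr$. On $\mathcal A$ we have $\tau\ge8\hat\sigma(d/n)^{1/4}$, so (1) gives $|P_\perp a|\le\frac12(d/n)^{1/4}$. Since $P_\perp\hat\beta=\varphi(\hat\beta)P_\perp a$,
$$|P_\perp\hat\beta|^2\le\tfrac14\sqrt{d/n}\,\big(\epsilon|P\hat\beta_0|^2+|P_\perp\hat\beta|^2\big).$$
Thus $|P_\perp\hat\beta|^2\le r|P\hat\beta_0|^2/(3n)$ on $\mathcal A$, and $\mathbb E[|P_\perp U|^2\mathbf 1_{\mathcal A}]\le r$.

Off $\mathcal A$, either $|Z|^2>4d$ or $|Z'|^2<\nu/2$. Since $\nu\ge d$, chi-squared tail bounds give $\Pr(\mathcal A^c)\le2e^{-cd}$. As $|P_\perp U|\le|Z|$, Cauchy–Schwarz bounds the remaining contribution by a constant. Hence $\mathcal R_\Theta\le Cr$. ∎

### A.7 Proof of Theorem 4.2

Let $L=\operatorname{diam}\Omega_n(\delta)$. We may assume $L<\hat\sigma$, so $\delta<\infty$. By Proposition 2.1(b) and (1), the region contains $\hat\beta_0$ and $\hat\beta$. It also contains $\hat\beta_0+v$ whenever $Pv=0$ and $|v|\le\sqrt\delta\,\hat\sigma$. Therefore
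$$2\sqrt\delta\,\hat\sigma\le L,\qquad \max\{s(\hat\beta),s(\beta_*)\}\le2\hat\sigma,\qquad \tau\le L.$$

We have $P_\perp\Psi=P_\perp$. If $\varphi(\hat\beta)>0$, then (1) gives
$$P_\perp\hat\beta_0=\{1+\tau/\varphi(\hat\beta)\}P_\perp\hat\beta.$$
The shrinkage assumption thus implies $\varphi(\hat\beta)\le\tau$, which is also true if $\varphi(\hat\beta)=0$. Since $\varphi$ is $1$-Lipschitz and $|\hat\beta-\beta_*|\le L$, we get $\varphi(\beta_*)\le2L$. Proposition 2.1(a) with $v=\pm\beta_*$ now yields
$$|\beta_*^\top(\hat\beta_0-\beta_*)|\le\sqrt\delta\,\varphi(\beta_*)\{|\beta_*|+2s(\beta_*)\}\le\frac{L^2}{\hat\sigma}(|\beta_*|+4\hat\sigma),$$
as required.

Suppose responses can also be moved. Apply the worst-case formula of Section 2.1 to the vector $(X,Y)$ with coefficient $(\beta,-1)$. The penalty becomes $\tilde\varphi=(\varphi^2+\vartheta^2)^{1/2}$, and (1) holds with $a=\Psi\hat\beta/\tilde\varphi(\hat\beta)\in B$. Proposition 2.1(b) remains true because more perturbations are allowed.

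A perturbation of cost $\gamma^2$ now changes the residual by at most $\gamma\tilde\varphi(\beta)$ in $L^2$. The residual can be removed at cost $s^2/\tilde\varphi(\beta)^2$. The proof of Proposition 2.1(a) therefore holds with $\tilde\varphi(\beta)$ in place of $\varphi(\beta)$. Since $\tilde\varphi$ is $1$-Lipschitz and $\varphi\le\tilde\varphi$, the argument above gives $\tilde\varphi(\beta_*)\le2L$ and the same conclusion. ∎

### A.8 Proof of Proposition 4.1

Take $\beta_*=\beta$, fix $M>0$, and suppose $|Z|\le M$.

If $|U|\le M$, then $\hat\beta\to\beta\ne0$ uniformly, so $\hat\delta<\infty$ for large $n$. Compactness of $B$ and continuity of $\varphi$ give $\operatorname{dist}(a,F_\beta)\to0$ uniformly. Also $|a|\ge\varphi(\hat\beta)/|\hat\beta|$ is bounded away from zero, so $T$ is bounded by (3). Hence
$$|U|\ge\operatorname{dist}(Z,\operatorname{span}F_\beta)-o(1).$$
If $|U|>M$, the same inequality is immediate.

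Take second moments on $\{|Z|\le M\}$, let $n\to\infty$, and then let $M\to\infty$. The result follows because $\dim\operatorname{span}F_\beta=1+\dim F_\beta$. ∎

### A.9 Proof of Theorem 5.1

*Proof of Part (a).* The inclusion follows from Proposition 2.1(b), and the diameter follows from orthogonality. The set $\mathcal C$ covers $\beta_*$ exactly when
$$f_j:=|P_jZ|-b_j|Z'|/\sqrt\nu\le0\quad\text{for all }j.$$
The function $f_j$ is $\sqrt{3/2}$-Lipschitz in $(Z,Z')$. Since $\mathbb E|Z'|\ge\sqrt\nu-1$, we have $\mathbb Ef_j\le1-\ell$. Gaussian concentration gives $\Pr(f_j>0)\le\exp\{-(\ell-1)^2/3\}=\alpha/J$, and a union bound finishes the proof.

*Proof of Part (b).* Cauchy–Schwarz gives $\sqrt\delta\,\varphi(v)\le\sqrt\zeta\,|v|$. For $\beta\in\Omega_n(\delta)$, apply Proposition 2.1(a) with $v=\xi$ to obtain
$$|\xi|\le\sqrt\zeta\,\{|\beta|+2s(\beta)\}\le\sqrt\zeta\,(|\hat\beta_0|+2\hat\sigma+3|\xi|).$$
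The claim follows from $3\sqrt\zeta\le1/2$.

*Proof of Part (c).* By (1), $s(\hat\beta)^2\le\hat\sigma^2+\zeta s(\hat\beta)^2$. Hence $x=s(\hat\beta)/\hat\sigma$ satisfies $1\le x\le(1-\zeta)^{-1/2}\le1+\zeta$.

Fix a block, and write $k,b,\mu$ for $k_j,b_j,\mu_j$. Put
$$\theta=\sqrt n\,P_j\beta/\sigma,\qquad y=\theta+P_jZ,\qquad N=\sqrt{k+\mu^2},\qquad \omega=k\mu^2/N^2.$$
Let $S_t(y)=(1-t/|y|)_+\,y$. By (1),
$$\sqrt n\,P_j\hat\beta/\sigma=S_{xt_0}(y),\qquad t_0=b|Z'|/\sqrt\nu.$$
Write $\|\cdot\|_2$ for the $L^2$ norm over the noise. The inequality $|A-A'|\le|A^2-A'^2|/A'$, valid for $A\ge0$ and $A'>0$, gives
$$\||y|-N\|_2\le\sqrt{2k+4\mu^2}/N\le2,\qquad \|t_0-\sqrt k\|_2\le\ell+b\sqrt{2/\nu}\le\ell+1.$$
We bound the error in four steps.

First, $S_t(y)$ is $1$-Lipschitz in $t$, so
$$\|S_{xt_0}(y)-S_{x\sqrt k}(y)\|_2\le\tfrac32(\ell+1).$$

Second,
$$|S_{x\sqrt k}(y)-S_{\sqrt k}(y)|\le\min\{\zeta\sqrt k,\ N-\sqrt k\}+\big||y|-N\big|.$$
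Since $N-\sqrt k\le\mu^2/(2\sqrt k)$ and $\zeta\le1/2$, the minimum is at most $\sqrt{\zeta/2}\,\min\{\sqrt k,\mu\}\le\sqrt{\zeta\omega}$.

Third, with $\gamma=1-\sqrt k/N\ge0$,
$$|S_{\sqrt k}(y)-\gamma y|\le\big|(1-\gamma)|y|-\sqrt k\big|\le\big||y|-N\big|.$$

Fourth,
$$\mathbb E|\gamma y-\theta|^2=\gamma^2k+(1-\gamma)^2\mu^2=2k(1-\sqrt k/N)\le2\omega.$$

Adding these bounds and using $\ell\ge1$ gives $\|P_jU\|_2\le(\sqrt2+\sqrt\zeta)\sqrt\omega+7\ell$. The triangle inequality in $\mathbb R^J$ completes the proof. ∎

## B Auxiliary Results

**Lemma B.1.** *Suppose $\max_{|v|=1}\varphi(v)=\varphi(u)=|u|=1$. Let $\theta\in\ker\varphi$, $H>0$ and $0<\eta<1$. If $|\beta-\theta-Hu|\le\eta H$, then $\varphi(\beta)>0$, and every $a\in F_\beta$ satisfies*
$$|a|\ge\sqrt{1-\eta^2},\qquad |a-u|\le2\eta.$$

*Proof.* The set $B$ lies in the unit ball and is orthogonal to $\ker\varphi$. Any element of $F_u$ has inner product $1$ with $u$, and therefore equals $u$. Thus $u\in B$.

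Put $e=(\beta-\theta)/|\beta-\theta|$ and $\gamma=\sqrt{1-\eta^2}$. The assumption gives $u^\top e\ge\gamma$. Hence $a^\top e=\varphi(e)\ge u^\top e\ge\gamma$, which proves $\varphi(\beta)>0$ and $|a|\ge\gamma$. Any $z$ with $|z|\le1$ and $z^\top e\ge\gamma$ satisfies $|z-\gamma e|^2\le1-\gamma^2=\eta^2$. Apply this to both $a$ and $u$. ∎

**Lemma B.2.** *For a nonzero seminorm $N$ on $\mathbb R^d$ and $0<t\le1/2$,*
$$\Pr\{N(Z)\le t\,\mathbb EN(Z)\}\le2t^{2/3}.$$

*Proof.* This small-ball bound is standard. Let $p$ be the probability, $\mu=\mathbb EN(Z)$, and $L$ the Lipschitz constant of $N$. There is a unit vector $e$ with $N(z)\ge L|e^\top z|$ for all $z$, so $p\le t\mu/L$. The Gaussian Poincaré inequality gives $\operatorname{Var}N(Z)\le L^2$, so Chebyshev's inequality gives $p\le4L^2/\mu^2$. Multiplying the square of the first bound by the second yields $p^3\le4t^2$. ∎
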